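# IDA with Random Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many possible causal effects remain when a random fraction $p$ of the true non-ancestral relations is known. We first prove that every DAG has a topological order along which non-ancestral claims are transitive throughout its Markov equivalence class. It follows that the complete graph is the worst case. The supremum, over all DAGs and treatments, of the expected number of effects listed by IDA is exactly

$$\frac{1}{p\prod_{j\ge1}\bigl(1-(1-p)^j\bigr)},$$

which is below 7 when $p=1/2$. With the same fraction of direct causal information, the worst case grows linearly in the degree. We further show that choosing the questions in advance cannot improve the constant above by more than a factor $1/p$. Finally, for fixed $p$, the remaining undirected components have logarithmic size with high probability, and the remaining DAGs can be counted exactly in expected polynomial time.

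## 1 INTRODUCTION

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The IDA algorithm therefore reports one causal effect for each possible parental set of the treatment (Maathuis et al., 2009). This list can be exponentially long.

Background knowledge shortens the list. Perković et al. (2017) extended IDA to direct causal information. Fang & He (2020) made the extension local and proved that non-ancestral information can be converted into direct causal information. In their simulations they revealed a random percentage of the true relations of either type, and the number of possible effects fell faster with non-ancestral information. They explained this by noting that one non-ancestral claim can orient several edges.

That experiment raises a question: what does a random fraction of the true relations guarantee when the DAG is arbitrary? We know of no earlier answer. Later work studies how to represent pairwise knowledge (Fang et al., 2022) and how to compare tiered knowledge (Bang & Didelez, 2023). Equivalence classes have been bounded when the DAG itself is random (Katz et al., 2019; Schmid & Sly, 2022), but such bounds give no guarantee for a particular graph.

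In this paper the DAG is arbitrary and only the knowledge is random. The contributions are as follows:

- We prove that non-ancestral claims are transitive along a suitable topological order. This reduces every DAG to a complete DAG.
- We find the exact worst-case expected number of possible effects, for single and joint treatments. It is independent of the size and degrees of the graph, and nearly optimal among all non-adaptive ways of questioning an expert. Direct causal information admits no such bound.
- We bound the undirected components that remain, and count the remaining DAGs in expected polynomial time. For arbitrary knowledge, this counting problem is #P-complete (Wienöbst et al., 2023).

## 2 PRELIMINARIES

This section fixes the notation and recalls the results that we use.

### 2.1 CAUSAL GRAPHICAL MODELS

Let $\mathcal G$ be the true DAG on a set $\mathbf V$ of $n\ge2$ vertices. Let $[\mathcal G]$ be its Markov equivalence class and $\mathcal G^*$ its CPDAG. We assume that $\mathcal G^*$ is known and that there are no hidden variables. We write $pa$, $sib$, $adj$ and $de$ for parents, siblings, neighbors and descendants, where a vertex is its own descendant. The notation $u\leadsto v$ means that $u$ is a proper ancestor of $v$.

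An orientation of an undirected graph is *moral* if it has no directed cycle and no v-structure. The graph $\mathcal G^*$ is a chain graph. The members of $[\mathcal G]$ are obtained by choosing a moral orientation of each chain component independently (Meek, 1995; Andersson et al., 1997).

### 2.2 RANDOM BACKGROUND KNOWLEDGE

A *direct causal claim* $u\to v$ says that $u$ is a parent of $v$. A *non-ancestral claim* $u\nrightarrow v$ says that $u$ is not an ancestor of $v$. The members of $[\mathcal G]$ satisfying a set of true claims form the *restricted class*.

For both types of claim, the restricted class is represented by a maximal PDAG $\mathcal H$ (Meek, 1995; Fang & He, 2020, Theorem 2). The class consists of the members of $[\mathcal G]$ that contain the directed edges of $\mathcal H$. An edge of $\mathcal H$ is undirected exactly when both directions occur in the class. Following Perković (2020), we call the connected components of the undirected part of $\mathcal H$ *buckets*.

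A *possible parental set* of $X$ is its parental set in some DAG of the restricted class. Let $N(X)$ be the number of these sets, which is the size of the multi-set returned by IDA. For a set $\mathbf X$ of treatments, $N(\mathbf X)$ is the number of jointly possible tuples of parental sets (Nandy et al., 2017).

**Definition 1 (Random Background Knowledge)** *Let $0<p<1$ and $q=1-p$. Random non-ancestral information contains each true non-ancestral claim independently with probability $p$. Random direct causal information contains each edge of $\mathcal G$ independently with probability $p$.*

### 2.3 RANDOM GRAPH ORDERS

Consider the complete DAG with order $1<\dots<n$. Call a pair $u<v$ a *link* if the claim $v\nrightarrow u$ is revealed. The transitive closure of the links is the *random graph order* (Barak & Erdős, 1984), and the restricted class is its set of linear extensions.

An *inversion* of an ordered partition of the vertices is a pair $u<v$ with $v$ in an earlier block than $u$. Some linear extension lists the blocks in the given order if and only if no inversion is a link. For sufficiency, list each block increasingly. Hence

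$$\Pr(\text{the ordered partition is possible})=q^{\text{number of inversions}}.\tag{1}$$

Put $(q)_m=\prod_{j=1}^m(1-q^j)$ and $\varphi=(q)_\infty$. By Euler's formula, $1/\varphi=\sum_\lambda q^{|\lambda|}$, summed over integer partitions. We also have $\ln(1/\varphi)=\sum_{r\ge1}q^r/(r(1-q^r))$. Since $pq^r/(1-q^r)$ is at most $1/r$ and tends to $1/r$ as $p\to0$,

$$\ln\frac1\varphi\le\frac{\pi^2}{6p},\qquad \ln\frac1\varphi\sim\frac{\pi^2}{6p}\quad(p\to0).\tag{2}$$

A *post* is a vertex comparable with every other vertex. A vertex with $a$ earlier and $b$ later vertices is a post with probability $(q)_a(q)_b$ (Alon et al., 1994; see Foss et al., 2024, for a survey).

## 3 REDUCING TO THE COMPLETE GRAPH

In this section, we show that no DAG leaves more ambiguity than the complete one. The results are deterministic.

### 3.1 TRANSITIVITY OF NON-ANCESTRAL CLAIMS

In a complete graph, the claims $v\nrightarrow m$ and $m\nrightarrow u$ imply $v\nrightarrow u$. In other graphs this can fail, even when $u<m<v$ in a topological order of the true DAG.

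**Example 1** *Let $\mathcal G$ have the edges $a\to b$, $a\to c$, $b\to c$ and $b\to d$, and take the topological order $a,b,d,c$. Consider the equivalent DAG with edges $b\to a$, $b\to c$, $b\to d$ and $c\to a$. It satisfies $c\nrightarrow d$ and $d\nrightarrow a$, but it violates $c\nrightarrow a$.*

A better choice of order always removes this failure. To define it we use a known tree structure (Liu, 1990; Choo & Shiragur, 2023). For a vertex set $A$, let $\partial A$ be the set of vertices outside $A$ with a neighbor in $A$.

**Lemma 1** *Consider a moral orientation of a connected graph $K$.*

1. *Every connected induced subgraph has a unique source, which is an ancestor of all its vertices.*
2. *For every $v$, we have $\partial\, de(v)=pa(v)$. Thus $de(v)$ is a connected component of $K-pa(v)$.*
3. *Every connected component of $de(v)\setminus\{v\}$ equals $de(w)$, where $w$ is its source, and $v\in pa(w)$.*

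We call the vertices $w$ in part 3 the *tree children* of $v$. They define a rooted tree in which the subtree at $v$ is $de(v)$.

**Definition 2 (Canonical Order)** *Orient each chain component of $\mathcal G^*$ as in $\mathcal G$. List its tree in depth-first preorder, visiting tree children in non-increasing order of their number of parents in the component. Concatenate these lists along a topological order of the chain components. The result is a canonical order of $\mathcal G$.*

A canonical order is a topological order of $\mathcal G$. In Example 1 it is $a,b,c,d$. From now on we fix a canonical order and use it to identify $\mathbf V$ with $\{1,\dots,n\}$.

**Theorem 1** *Let $\mathcal D\in[\mathcal G]$ and $u<m<v$. If $v\leadsto u$ in $\mathcal D$, then $m$ is a parent or a descendant of $v$ in $\mathcal D$. In particular, $v\nrightarrow m$ and $m\nrightarrow u$ imply $v\nrightarrow u$ throughout $[\mathcal G]$.*

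Lemma 1 and Theorem 1 are proved in Appendix A.1.

### 3.2 COMPARING RESTRICTED CLASSES

Let $\mathcal K$ be the complete DAG whose edges follow the canonical order. Call a claim $v\nrightarrow u$ *backward* if $u<v$. The backward claims are exactly the true non-ancestral claims of $\mathcal K$, and all of them are true in $\mathcal G$.

**Theorem 2** *Restrict $[\mathcal G]$ by any set of true non-ancestral claims, and restrict $[\mathcal K]$ by the backward claims in that set. Then there is an injection from the first restricted class to the second that maps each DAG to a supergraph of itself. Consequently:*

1. *for every $\mathbf X$, the number $N(\mathbf X)$ for $\mathcal G$ is at most the number for $\mathcal K$;*
2. *every edge that remains undirected for $\mathcal G$ remains undirected for $\mathcal K$.*

Appendix A.2 gives the proof. Under Definition 1, the revealed backward claims are distributed as random non-ancestral information for $\mathcal K$. Theorem 2 therefore gives a single coupling that compares class sizes, numbers of effects and buckets, for all treatments at once.

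## 4 COUNTING POSSIBLE CAUSAL EFFECTS

In this section, we find the worst case for each type of knowledge. We then compare random questions with designed ones.

### 4.1 NON-ANCESTRAL INFORMATION

**Theorem 3** *Under random non-ancestral information, for every $k\ge1$,*

$$\sup\ \mathbb E\,N(\mathbf X)=(p\varphi)^{-k},\qquad \inf\ \Pr\bigl(N(\mathbf X)=1\bigr)=\varphi^{2k}.$$

*Both extrema range over all DAGs, of all sizes, and all sets $\mathbf X$ of $k$ treatments.*

Appendix A.3 gives the proof. When $N(\mathbf X)=1$, the effect of $\mathbf X$ on every target is identified. Table 1 evaluates the two formulas for a single treatment.

| $p$ | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| Worst expected number of effects | 78.8 | 6.93 | 2.33 | 1.25 |
| Worst probability that $N(X)=1$ | 0.0018 | 0.083 | 0.375 | 0.792 |

Table 1: The constants of Theorem 3 for $k=1$.

The upper bound on the expectation uses only that any $r$ given true claims are all missed with probability at most $q^r$. It therefore also holds when a fraction $p$ of the claims is sampled without replacement.

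### 4.2 DIRECT CAUSAL INFORMATION

**Example 2** *Let $\mathcal G$ be a star in which $X$ points to $d$ leaves. With direct causal information, a leaf remains a possible parent unless its edge is revealed, so $\mathbb E\,N(X)=1+dq$. A leaf that is a parent of $X$ would be an ancestor of all $d$ other vertices. Non-ancestral information therefore gives $\mathbb E\,N(X)=1+dq^d$.*

The worst-case slope in $d$ can be found exactly. Define

$$t_0=1,\qquad t_b=1+q(1-q^b)\,t_{b-1},\qquad \gamma=\sup_{b\ge1}\,(t_b-t_{b-1}).$$

The recursion gives $pq\le\gamma\le1$.

**Theorem 4** *Under random direct causal information, let $W_d$ be the supremum of $\mathbb E\,N(X)$ over all DAGs in whose CPDAG $X$ has $d$ siblings. Then*

$$W_d\le\frac{1+\gamma d}{\varphi},\qquad \lim_{d\to\infty}\frac{W_d}{d}=\frac\gamma\varphi .$$

Appendix A.4 gives the proof. Theorems 3 and 4 quantify the observation of Fang & He (2020). Both worst cases contain the factor $1/\varphi$, and non-ancestral information replaces the remaining factor $1+\gamma d$ by $1/p$. As in their experiment, this compares equal fractions of the true claims, not equal numbers of claims.

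### 4.3 CHOOSING THE QUESTIONS

The constant $1/\varphi$ is large for small $p$, so one may hope to do better by choosing what to ask. A *questionnaire* is a random set $Q$ of unordered pairs with $\mathbb E|Q|\le p\binom n2$. Its distribution may depend on $\mathcal G$ only through $\mathcal G^*$. For each pair in $Q$, an expert reports which vertex, if either, is an ancestor of the other. Let

$$M_n(p)=\inf_{\text{questionnaires}}\ \max_{\mathcal G}\ \frac1n\sum_{X\in\mathbf V}\mathbb E\,N(X).$$

**Theorem 5** *For every $p$,*

$$\frac1\varphi\le\liminf_{n\to\infty}M_n(p)\le\limsup_{n\to\infty}M_n(p)\le\frac1{p\varphi}.$$

Appendix A.5 gives the proof. By (2), both bounds are $\exp\bigl((\pi^2/6+o(1))/p\bigr)$. Independent random questions thus attain the optimal exponent.

## 5 BUCKETS AND MULTIPLICITIES

In this section, we turn from the treatments to the whole maximal PDAG.

### 5.1 SIZES OF BUCKETS

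In Example 2, direct causal information leaves a bucket of expected size $1+dq$. Non-ancestral information breaks every CPDAG into small pieces. Let $B(X)$ be the bucket containing $X$, and put $L=\lceil p^{-1}\ln(16/(p\varphi^2))\rceil$.

**Theorem 6** *The following hold under random non-ancestral information.*

1. *For every DAG, vertex $X$ and integer $m\ge1$,*
$$\Pr\bigl(|B(X)|\ge4Lm\bigr)\le6e^{-\varphi^2m/8}.$$
2. *As $p\to0$, $\ \sup_{\mathcal G,X}\mathbb E|B(X)|=\exp\bigl((\pi^2/3+o(1))/p\bigr)$.*
3. *Let $\omega$ be the largest size of a clique in a chain component. With probability at least $1-1/n$, every bucket has at most $1+32(\omega-1)p^{-1}\ln n$ vertices.*

Appendix A.6 gives the proof. For fixed $p$, part 1 and a union bound show that all buckets have size $O(\log n)$ with high probability. For bounded $\omega$, part 3 is informative as soon as $p\gg(\log n)/n$.

The scale $e^{\pi^2/(3p)}$ is known from the study of posts (Bollobás & Brightwell, 1997). What is new in parts 1 and 2 is that this scale bounds every Markov equivalence class.

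### 5.2 COMPUTING MULTIPLICITIES

The *multiplicity* of a possible parental set is the number of DAGs in the restricted class that have it. Local versions of IDA discard these numbers. Sharma (2023) counts a restricted class in time $O(k!\,k^2n^4)$, where $k$ is the largest number of vertices of a clique touched by knowledge inside that clique. Under random knowledge, $k$ can be of order $n$.

Algorithm 1 adapts the root-picking recursion of He et al. (2015) so that it only uses possible parental sets. For a chain component $K$, let $\mathcal P_K$ be the set of pairs $(v,S)$ such that $v\in K$ and $S$ is the part in $K$ of a possible parental set of $v$. Introduce a variable $z_{v,S}$ for each pair. For a connected set $A\subseteq K$, with $\partial$ taken in $K$, define

$$f(A)=\sum_{v\in A:\ (v,\partial A)\in\mathcal P_K}z_{v,\partial A}\prod_{A'\text{ a component of }A\setminus\{v\}}f(A').\tag{3}$$

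**Algorithm 1** Possible parental sets with multiplicities

**Require:** A CPDAG $\mathcal G^*$ and a set of true non-ancestral claims.
**Ensure:** The possible parental sets of every vertex, with multiplicities.

1. Construct $\mathcal H$ by the method of Fang & He (2020).
2. List the possible parental sets of each vertex by backtracking over its siblings.
3. For each chain component $K$, evaluate $f(K)$ and its gradient at $z\equiv1$, storing intermediate values.
4. For each $(v,S)\in\mathcal P_K$, return the set $S\cup pa(v,\mathcal G^*)$. Its multiplicity is the derivative of $f(K)$ in $z_{v,S}$ times $\prod_{K'\ne K}f(K')$.

**Theorem 7** *Algorithm 1 is correct and runs in time $n^{O(1)}\sum_XN(X)$. Under random non-ancestral information, its expected time on every DAG is at most $n^{O(1)}/(p\varphi)$. This is polynomial whenever $p\ge c/\log n$ for a constant $c>0$.*

Appendix A.7 gives the proof. Step 2 cannot simply test all subsets of siblings. In a complete DAG, the first vertex keeps all $n-1$ siblings with probability $q^{n-1}$. Testing all subsets thus takes expected time at least $(2q)^{n-1}$, which is exponential for $p<1/2$.

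## 6 CONCLUDING REMARKS

Any fixed positive fraction of the true non-ancestral relations, revealed at random, leaves a bounded expected number of possible causal effects. No sparsity assumption is needed. Non-ancestral claims compose along a canonical order, so every equivalence class is controlled by a random graph order.

The results assume correct claims, a correct CPDAG and no hidden variables. Two quantitative questions remain open. One is to close the factor $1/p$ in Theorem 5. The other is to find the best joint dependence on $\omega$, $n$ and $p$ in part 3 of Theorem 6.

## A PROOFS

When we work inside a chain component, parents, descendants and boundaries are taken in that component. We then write $T_x=de(x,\mathcal G)$. This set is an interval of the canonical order starting at $x$, and Lemma 1 gives $\partial T_x=pa(x,\mathcal G)$.

### A.1 PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* (1) Take a source $s$ of the subgraph and a shortest path in the subgraph from $s$ to another vertex. The first edge points away from $s$. The path has no chord, so it has no collider and is directed. In particular, no other vertex is a source.

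(2) Clearly $pa(v)\subseteq\partial\,de(v)$. Conversely, let $x\in\partial\,de(v)$. Among its neighbors in $de(v)$, choose $y$ at the least directed distance from $v$. We have $x\to y$, since $x\notin de(v)$. If $y\neq v$, the predecessor of $y$ on a shortest directed path from $v$ is adjacent to $x$ by morality. This contradicts the choice of $y$, so $x\in pa(v)$.

(3) A component $A$ of $de(v)\setminus\{v\}$ contains all children of its members. By (1), it equals $de(w)$ for its source $w$. Since $de(v)$ is connected, $v\in\partial A=pa(w)$. □

*Proof of Theorem 1.* Edges between chain components point forward in the canonical order, and each component is an interval. Hence $u$, $m$, $v$ and the directed path from $v$ to $u$ lie in one component $K$. We work inside $K$.

Let $S=pa(v,\mathcal D)$ and $A=de(v,\mathcal D)$. By Lemma 1, $A$ is a component of $K-S$, and it contains $u$ and $v$. Suppose that $m$ lies in a different component $A'$ of $K-S$. We will use the following observation three times:

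$$\text{if }pa(x,\mathcal G)\subseteq S,\text{ then each component of }K-S\text{ lies inside }T_x\text{ or is disjoint from it.}\tag{4}$$

This holds because such a component is connected and avoids $\partial T_x$.

Let $a$ and $r$ be the sources of $A$ and $A'$ in the true DAG $\mathcal G$. Then $A\subseteq T_a$ and $A'\subseteq T_r$. Also, $pa(a,\mathcal G)$ and $pa(r,\mathcal G)$ are subsets of $S$.

The interval $T_a$ contains $u$ and $v$, so it contains $m$. By (4), $A'\subseteq T_a$. Thus $r$ is a proper descendant of $a$ in $\mathcal G$, and $a\notin T_r$. By (4) again, $A\cap T_r=\emptyset$. The interval $T_r$ contains $m$ but neither $u$ nor $v$. Therefore $u<r$, and $v$ comes after all of $T_r$.

Let $c$ be the tree parent of $r$. Then $c\in pa(r,\mathcal G)\subseteq S$, so $c$ is adjacent to $v$. Since $c<v$, we have $c\to v$ in $\mathcal G$. Hence $v\in T_w$ for a tree child $w$ of $c$ that is visited after $r$. By Definition 2,

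$$|pa(w,\mathcal G)|\le|pa(r,\mathcal G)|.$$

Every $x\in pa(r,\mathcal G)$ lies in $S$ and so is adjacent to $v\in T_w$. Moreover $x<r<w$, so $x\notin T_w$. Thus $x\in\partial T_w=pa(w,\mathcal G)$. Together with the inequality above, this gives $pa(w,\mathcal G)=pa(r,\mathcal G)\subseteq S$.

Now (4) yields $A\subseteq T_w$, which contradicts $u<r<w$. Therefore $m\in S\cup A$. If $m\in S$, then $m\leadsto u$ in $\mathcal D$. If $m\in A$, then $v\leadsto m$ in $\mathcal D$. This proves the last assertion. □

### A.2 PROOF OF THEOREM 2

*Proof.* For $\mathcal D\in[\mathcal G]$, define an orientation $\pi(\mathcal D)$ of the complete graph. For $u<v$, put $v\to u$ if $v\leadsto u$ in $\mathcal D$, and put $u\to v$ otherwise. Since $\mathcal D$ is acyclic, $\pi(\mathcal D)$ contains $\mathcal D$.

Let $u<m<v$. The cycle $v\to m\to u\to v$ is excluded by transitivity of ancestry. The cycle $u\to m\to v\to u$ is excluded by Theorem 1. A tournament without a directed triangle is acyclic, so $\pi(\mathcal D)\in[\mathcal K]$.

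If $\mathcal D$ satisfies a backward claim $v\nrightarrow u$, then $u\to v$ in $\pi(\mathcal D)$, so $\pi(\mathcal D)$ satisfies the claim too. The map $\pi$ is injective, because $\mathcal D$ is the restriction of $\pi(\mathcal D)$ to the skeleton of $\mathcal G$.

Statement 1 follows from $pa(X,\mathcal D)=pa(X,\pi(\mathcal D))\cap adj(X,\mathcal G)$. For statement 2, if two DAGs disagree on an edge, then so do their images. □

### A.3 PROOF OF THEOREM 3

*Proof.* By Theorem 2, it suffices to prove the bounds for complete DAGs and to show that they are sharp. We use two classical identities (Andrews, 1976, Chapters 2 and 3). The sum of $q^{\text{inversions}}$ over binary words of length $a$ with $i$ ones is

$$\binom ai_q=\frac{(q)_a}{(q)_i(q)_{a-i}}.$$

Also, $\sum_{i\ge0}z^i/(q)_i=\prod_{l\ge0}(1-zq^l)^{-1}$ for $|z|<1$.

*One treatment.* Suppose that $X$ has $a$ earlier and $b$ later vertices. A set $S$ is a possible parental set exactly when the ordered partition $(S,\{X\},\text{rest})$ is possible. Suppose that $S$ omits $i$ earlier vertices and contains $j$ later ones. There are $i+j$ inversions involving $X$, and $ij$ inversions between an earlier and a later vertex. The remaining inversions are those of one binary word on each side of $X$. By (1),

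$$\mathbb E\,N(X)=\Phi(a,b):=\sum_{i=0}^a\sum_{j=0}^bq^{i+j+ij}\binom ai_q\binom bj_q.\tag{5}$$

As $a\to\infty$, the coefficient $\binom ai_q$ increases to $1/(q)_i$. The second identity, with $z=q^{j+1}$, gives

$$\Phi(\infty,b)=\frac1\varphi\sum_{j=0}^bq^j\frac{(q)_b}{(q)_{b-j}}=\frac{t_b}\varphi.\tag{6}$$

The last equality holds because the sum satisfies the recursion defining $t_b$. As $b\to\infty$, the sum increases to $\sum_jq^j=1/p$. Hence $\sup_{a,b}\Phi(a,b)=1/(p\varphi)$.

*Several treatments.* A tuple of parental sets in a complete DAG corresponds to an ordered partition into the $k$ treatments, as singletons, and the $k+1$ possibly empty blocks around them. We show by induction that the weights (1) of these partitions sum to at most $(p\varphi)^{-k}$. For $k=0$ the sum is 1.

Fix the parental set $S$ of one treatment $X$. The inversions split into those of $(S,\{X\},\text{rest})$, those inside $S$, and those inside the rest. The last two parts are instances of the same problem, with $k-1$ treatments in total. Together they contribute a factor of at most $(p\varphi)^{-(k-1)}$. Summing over $S$ completes the induction.

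*Uniqueness.* In a complete DAG, $N(\mathbf X)=1$ exactly when every treatment is a post. Being a post is an increasing event in the links and has probability at least $\varphi^2$. Harris's inequality gives $\Pr(N(\mathbf X)=1)\ge\varphi^{2k}$.

*Sharpness.* Take $k$ disjoint complete DAGs, each with one treatment in the middle, and let their sizes tend to infinity. Claims between different components impose no constraint, so the components are independent. Both bounds are attained in the limit. □

### A.4 PROOF OF THEOREM 4

*Proof.* We work inside the chain component of $X$. For each possible parental set $S$, the set $S\cup\{X\}$ is a clique. Group these sets by the last vertex $v$ of $S\cup\{X\}$. Then $S\cup\{X\}$ lies in the clique $C_v=\{v\}\cup pa(v,\mathcal G)$. Suppose that $C_v$ has $a$ vertices before $X$ and $b$ after it.

A DAG with parental set $S$ orders $C_v$ as $(S,\{X\},\text{rest})$. So $S$ is possible only if no inversion of this partition is a revealed edge. The group $v=X$ therefore contributes at most $\Phi(a,0)\le1/\varphi$ to $\mathbb E\,N(X)$.

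There are at most $d$ other groups. Sets that omit the last vertex $v$ have no inversion involving $v$, so the weights of the sets containing $v$ sum to $\Phi(a,b)-\Phi(a,b-1)$. By (5), this difference is non-decreasing in $a$. By (6), it is at most $(t_b-t_{b-1})/\varphi\le\gamma/\varphi$. This proves the upper bound.

For the lower bound, take a complete DAG with $a$ vertices before $X$ and $b-1$ after it. Add $d-a-b+1$ pairwise nonadjacent vertices, each a child of the whole clique. There is no v-structure, so the CPDAG is undirected and $X$ has $d$ siblings.

For an added vertex $v$, consider a set $S\subseteq C_v\setminus\{X\}$ containing $v$. It is possible whenever none of its inversions in $C_v$ is revealed: reorder $C_v$ and leave the other added vertices as sinks. Hence

$$W_d\ge(d-a-b+1)\bigl(\Phi(a,b)-\Phi(a,b-1)\bigr).$$

Divide by $d$ and let $d\to\infty$. Then let $a\to\infty$ and take the supremum over $b$. □

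### A.5 PROOF OF THEOREM 5

We use the following case of Sidorenko's conjecture.

**Lemma 2 (Conlon et al., 2010)** *Let $F$ be a bipartite graph with $e$ edges in which some vertex is adjacent to the whole other side. Let $J$ be a graph with $n$ vertices and $h$ edges. A uniformly random map from the vertices of $F$ to those of $J$ is a homomorphism with probability at least $(2h/n^2)^e$.*

*Proof of Theorem 5.* Asking about each pair independently with probability $p$ reveals each backward claim independently with probability $p$. Theorems 2 and 3 then give the upper bound.

For the lower bound, let $\mathcal G$ be complete, with a uniformly random order. All these DAGs have the same CPDAG, so the order is independent of $Q$. Call a set *initial* if it is an initial segment of an order that agrees with the answers. Each nonempty initial set has the form $S\cup\{X\}$, with $S$ a possible parental set of $X$. Thus $\sum_XN(X)$ is at least the number of nonempty initial sets.

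Fix $R\ge1$. Take an integer $s$ with $R\le s\le n-R$, and a partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ with $|\lambda|\le R$, padded with zeros. Let $I(s,\lambda)$ consist of the vertices at positions $s+1-i+\lambda_i$ of the true order, for $1\le i\le s$. These sets are distinct.

The inversions of $(I(s,\lambda),\text{rest})$ join the $i$-th last member of the set to the first $\lambda_i$ non-members. They form a bipartite graph $F_\lambda$ with $|\lambda|$ edges, from which we discard isolated vertices. If $\lambda$ is nonempty, the last member is adjacent to the whole other side. The set $I(s,\lambda)$ is initial exactly when no edge of $F_\lambda$ is in $Q$.

Condition on $Q$, let $J$ be its complement, and put $\rho=1-|Q|/\binom n2$. The true order maps the vertices of $F_\lambda$ into $\mathbf V$ by a uniformly random injection. A uniformly random map is injective with probability $1-O_R(1/n)$. By Lemma 2,

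$$\Pr\bigl(I(s,\lambda)\text{ is initial}\mid Q\bigr)\ge\rho^{|\lambda|}-O_R(1/n).$$

This also holds trivially for the empty partition. Since $\mathbb E\rho\ge q$, Jensen's inequality gives $\mathbb E\rho^{|\lambda|}\ge q^{|\lambda|}$. Sum over $s$ and $\lambda$, and use that a maximum over $\mathcal G$ is at least an average. We obtain

$$\liminf_{n\to\infty}M_n(p)\ge\sum_{|\lambda|\le R}q^{|\lambda|}.$$

Letting $R\to\infty$ gives $1/\varphi$. □

### A.6 PROOF OF THEOREM 6

We use the following Chernoff bound. A sum of independent indicators with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Put $\kappa=\varphi^2$.

*Proof of part 1.* By Theorem 2, we may assume that $\mathcal G$ is complete. The undirected edges are then the incomparable pairs of the random graph order, and none of them passes over a post. Extend the links independently to all of $\mathbb Z$. This does not change the order on $\{1,\dots,n\}$.

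Call the points $X+2Lj$, for $1\le j\le m$, *candidates*. We show that some candidate is a post with probability at least $1-3e^{-\kappa m/8}$. The same bound to the left of $X$ then proves the claim.

Let $\xi_i$ be the distance from $i$ to the nearest earlier vertex linked to it, and let $\eta_i$ be the distance to the nearest later one. The $\xi_i$ are independent, with $\Pr(\xi_i>j)=q^j$. The same holds for the $\eta_i$. By induction on $j$, a point $x$ is a post exactly when

$$\xi_{x+j}\le j\quad\text{and}\quad\eta_{x-j}\le j\qquad\text{for all }j\ge1.$$

Call a candidate *good* if these conditions hold for $j\le L$. For different candidates, these events depend on disjoint sets of pairs. Each has probability $(q)_L^2\ge\kappa$. So more than $\kappa m/2$ candidates are good, except with probability at most $e^{-\kappa m/8}$.

Let $Z_i$ count the candidates $x$ with $L<i-x<\xi_i$. The $Z_i$ are independent. Let $x_i$ be the largest candidate below $i-L$; if there is none, then $Z_i=0$. We have $\Pr(Z_i\ge r)\le q^{\,i-x_i+2L(r-1)}$ and $q^L\le p\kappa/16$. Therefore

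$$\mathbb E\,e^{Z_i}-1\le\frac{(e-1)\,q^{\,i-x_i}}{1-eq^{2L}}\le2q^{\,i-x_i}.$$

Since $\sum_iq^{\,i-x_i}\le mq^L/p$, we get $\mathbb E\exp(\sum_iZ_i)\le e^{\kappa m/8}$. By Markov's inequality, fewer than $\kappa m/4$ candidates violate a condition on $\xi$ with $j>L$, except with probability at most $e^{-\kappa m/8}$. The same holds for $\eta$. Outside these three exceptional events, some good candidate is a post. □

*Proof of part 2.* Part 1 gives $\mathbb E|B(X)|=O(L/\kappa)$. By (2), $L=O(p^{-2})$, and the upper bound follows.

For the lower bound, take a complete DAG with $X$ in the middle. Call $i$ a *cut* if every vertex of $[1,i]$ is below every vertex of $[i+1,n]$ in the random graph order. If $u<m<v$ and $u,v$ are incomparable, then $m$ is incomparable with one of them. Hence buckets are intervals, and the last vertex of a bucket is a cut.

Let $\alpha\ge1$ be the number of maximal elements of $[1,i]$, and $\beta\ge1$ the number of minimal elements of $[i+1,n]$. A cut at $i$ requires all $\alpha\beta$ links between these elements. The variable $\alpha$ is a sum of independent indicators with means $1,q,\dots,q^{i-1}$, so $\mathbb E\,p^\alpha=(q)_i$. Similarly, $\mathbb E\,p^\beta=(q)_{n-i}$. By independence and $\alpha\beta\ge\alpha+\beta-1$,

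$$\Pr(i\text{ is a cut})\le(q)_i(q)_{n-i}/p.$$

If $|B(X)|\le t$, then one of $X,\dots,X+t-1$ is a cut. As $n\to\infty$, this has probability at most $t\kappa/p+o(1)$. Taking $t=\lfloor p/(2\kappa)\rfloor$ shows that $\sup\mathbb E|B(X)|\ge p/(4\kappa)$. Now apply (2). □

*Proof of part 3.* As before, a link is a revealed backward claim. Put $\ell_0=32p^{-1}\ln n$. Consider the following event: for every interval $I$ with $|I|\ge\ell_0$ and every vertex $v$ after $I$, the vertex $v$ has more than $p|I|/2$ links into $I$. It fails with probability at most $n^3e^{-p\ell_0/8}=1/n$. Assume that it holds, and work inside one chain component.

Call a vertex $c$ *closed* if no DAG of the restricted class has an edge leaving $T_c$. The root is closed. If $c$ is closed, then every bucket lies inside $T_c$ or is disjoint from it. Hence all vertices of a bucket have the same lowest closed ancestor $r$ in the tree, where a vertex counts as its own ancestor. It suffices to show that $X-r\le(\omega-1)\ell_0$ for each vertex $X$ of the bucket.

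Let $c\ne r$ lie on the tree path from $r$ to $X$. Since $c$ is not closed, some $\mathcal D$ in the restricted class has an edge leaving $T_c$. Let $v$ be the source of $T_c$ in $\mathcal D$, and put $S=pa(v,\mathcal D)$ and $A=de(v,\mathcal D)$. Then $S\subseteq\partial T_c=pa(c,\mathcal G)$. The set $A$ contains $T_c$ and at least one vertex of $pa(c,\mathcal G)$. Since $r$ is closed, $A\subseteq T_r$.

Let $c'$ be the source of $A$ in $\mathcal G$. It is a proper ancestor of $c$ that lies in $T_r$, and

$$pa(c',\mathcal G)\subseteq\partial A=S\subsetneq pa(c,\mathcal G).$$

Put $\delta=|pa(c,\mathcal G)|-|pa(c',\mathcal G)|\ge1$. We have $c'<c\le v$ and $v\leadsto c'$ in $\mathcal D$. By Theorem 1, every vertex of the interval $[c',c)$ outside $S$ is a descendant of $v$ in $\mathcal D$, so it is not linked to $v$. The vertices of $S$ in this interval belong to $pa(c,\mathcal G)\setminus pa(c',\mathcal G)$. Thus $v$ has at most $\delta$ links into the interval, and

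$$c-c'\le\max(\ell_0,\,2\delta/p)\le\delta\ell_0.$$

Start from $c=X$ and repeat this step until $r$ is reached. The values of $\delta$ sum to at most $|pa(X,\mathcal G)|\le\omega-1$. □

### A.7 PROOF OF THEOREM 7

*Proof.* Step 1 takes polynomial time (Fang & He, 2020; Fang et al., 2022).

For step 2 we use Theorem 1 of Fang & He (2020). For $S\subseteq sib(X,\mathcal H)$, the set $S\cup pa(X,\mathcal H)$ is possible exactly when $S$ is a clique and no neighbor of $X$ outside $S\cup pa(X,\mathcal H)$ has a directed edge into $S$. Order the siblings so that the directed edges of $\mathcal H$ point forward. Deleting the last element of a valid $S$ preserves both conditions. Backtracking therefore lists all valid sets with at most $n$ tests per set.

For step 3, fix a chain component $K$. We claim that

$$f(K)=\sum_{\mathcal D}\prod_{v\in K}z_{v,\,pa(v,\mathcal D)},\tag{7}$$

where $\mathcal D$ ranges over the moral orientations of $K$ that agree with $\mathcal H$.

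A term in the full expansion of (3) removes each vertex $v$ from some connected set $A_v$. Adjacent vertices stay in the same set until one of them is removed. Orient each edge away from the end that is removed first. This orientation is acyclic, and the parents of $v$ are its neighbors outside $A_v$.

Since $(v,\partial A_v)\in\mathcal P_K$, every vertex of $\partial A_v$ is adjacent to $v$. So the parental set of $v$ is exactly $\partial A_v$. Every parental set is thus a possible one, and the orientation is moral and agrees with $\mathcal H$.

The orientation determines the term, because by Lemma 1 the vertex removed from each set is its unique source. Conversely, Lemma 1 shows that every orientation $\mathcal D$ in (7) arises, with $A_v=de(v,\mathcal D)$. This proves (7). Since chain components are oriented independently, step 4 returns the correct multiplicities.

A pair $(v,S)\in\mathcal P_K$ occurs in (3) for only one set $A$, namely the component of $K-S$ containing $v$. With stored values, the recursion is therefore an arithmetic circuit of size $O(n|\mathcal P_K|)$. One backward pass computes all its partial derivatives (Baur & Strassen, 1983). Every intermediate value counts full or partial expansions, and so has $O(n\log n)$ bits.

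The total time is $n^{O(1)}\sum_XN(X)$. The bounds on the expected time follow from Theorem 3 and (2). □
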